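# When Does Inverted Regularization at Inner-level Reduce the Test Error of Meta-learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. proposed to train MAML with a negative L2 penalty at the inner-level. They showed that a small negative penalty lowers an upper bound on the test error, whereas a positive one raises it. In this paper, we ask when the test error itself obeys this sign rule. For smooth strongly convex tasks with additive gradient noise, we prove the rule at every sample size and in every dimension, provided the inner step size $\alpha$ is small. We also show that the squared Euclidean norm is essentially the only smooth weight penalty with this property. For $m$ quadratic tasks with smoothness $L$ and condition number $\kappa$, we determine the critical step size, including its leading constant. With $\eta\approx\kappa^{-1/2}+(\kappa^{-1}+m^{-1})^{1/2}$, the critical value of $\alpha L$ is asymptotically $2\sqrt\eta$ for recurring tasks and $2\eta$ when task optima are redrawn at test time. Beyond the threshold, every inverted penalty can be harmful while an ordinary one improves on MAML by an arbitrarily large factor.

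## 1. Introduction

Model-Agnostic Meta-Learning (MAML) [8] adapts an initialization to each task at the inner-level and optimizes that initialization at the outer-level. Wang et al. [14] found that the two levels prefer regularizers of opposite signs. In particular, *rewarding* a large weight norm at the inner-level, during training only, improved their test accuracy.

Their explanation compares upper bounds. For $\alpha\le 1/(2L)$ and under regularity conditions, their test error bound is lowered by a small inverted L2 penalty and raised by an ordinary one. The slope of an upper bound does not determine the slope of the quantity it bounds. We therefore ask: **for which inner step sizes is the inverted sign the right one on every problem instance?**

We first prove that it is right for all sufficiently small steps, for general smooth strongly convex tasks with additive gradient noise. We then find the critical step size for quadratic tasks with Hessians between $\mu I$ and $LI$. Put $\kappa=L/\mu$ and

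$$\eta:=\sqrt{\frac1\kappa}+\sqrt{\frac1\kappa+\frac{1-1/\kappa}{m}} .\tag{1}$$

The answer depends on the source of randomness. Below, $o(1)$ refers to $\eta\to0$, that is, to $m,\kappa\to\infty$ at arbitrary relative rates.

| Randomness | Critical value of $\alpha L$ |
|---|---|
| Noise aligned with each task's Hessian (all $m$) | exactly $1/(2-1/\kappa)$ |
| Arbitrary sample noise, recurring tasks | $(2+o(1))\sqrt\eta$ |
| Task optima redrawn at test time | $(2+o(1))\,\eta$ |

Thus $\alpha\le1/(2L)$, a technical condition in [14], is the best $\mu$-free condition for aligned noise. For general noise it is not sufficient. There are instances satisfying the hypotheses of [14] on which no inverted penalty helps, while an ordinary penalty divides the test error by a factor of order at least $\sqrt{\min(m,\kappa)}$.

## 2. Related Work

**Generalization of meta-learning.** We use the formulation of Fallah et al. [7], whose stability bound was extended to inner-level penalties in [14]. The closest exact result is due to Bernacchia [2]. It shows asymptotically that a negative inner *learning rate* during training lowers the test loss in isotropic mixed linear regression. Closed forms for MAML on tasks with different Hessians appear in [5, 9], and risk bounds for overparameterized linear models in [4, 11]. To our knowledge, the sign of the effect of an inner-level penalty on the exact test error has not been characterized.

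**Shrinkage and approximation.** Differentiating the risk at zero penalty is the argument of Hoerl and Kennard [10] for ridge regression. The mechanism behind our positive results is shrinkage, as in James and Stein [12]. Our negative results use the fact that a symmetrized product of positive matrices can be indefinite [13]. We also use the sample-swapping argument of [3] and the Efron–Stein inequality [6]. The constant $\eta$ comes from a Chebyshev problem with a Bernstein–Szegő weight. Such problems are classical [1], and we prove the two cases we need.

## 3. Preliminary

Each of $m$ tasks has a support set $\mathcal S_i^{\rm in}$ and a query set $\mathcal S_i^{\rm out}$. Each set consists of $n$ independent samples from that task. Let $\hat{\mathcal L}(w,\mathcal D)$ be the average of the loss $\ell(w,z)$ over $z\in\mathcal D$, where $w\in\mathbb R^d$.

Add $\frac\delta2\|w\|^2$ to the inner-level loss and write $\varepsilon:=-\alpha\delta$. Then **$\varepsilon>0$ is inverted and $\varepsilon<0$ is ordinary regularization**. The training objective is

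$$\hat F_\varepsilon(w):=\operatorname{avg}\ \hat{\mathcal L}\Big((1+\varepsilon)w-\alpha\nabla\hat{\mathcal L}(w,\mathcal D),\ \mathcal S_i^{\rm out}\Big),$$

where avg averages over tasks $i$ and over all $K$-element batches $\mathcal D\subset\mathcal S_i^{\rm in}$.

The penalty is removed at test time, so the population loss is $F:=\mathbb E\hat F_0$. As in Section 5.3 of [14], we disregard optimization error. Let $w_\varepsilon$ and $w^*$ minimize $\hat F_\varepsilon$ and $F$ over the parameter set $\mathcal W$. The *test error* is

$$\mathcal E(\varepsilon):=\mathbb E F(w_\varepsilon)-F(w^*).$$

## 4. Method

We study the *gain of inversion*

$$J:=-\mathcal E'(0).$$

The sign rule *holds* if $J>0$: all small inverted penalties then lower the test error, and all small ordinary penalties raise it. The rule is *reversed* if $J<0$. Since $\varepsilon\mapsto\hat F_0(w_\varepsilon)$ is minimized at $0$, the generalization error $\mathbb E[F(w_\varepsilon)-\hat F_0(w_\varepsilon)]$ also has derivative $-J$ there.

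**Intuition.** For one quadratic task with Hessian $H$, put $P=I-\alpha H$. Then $w_\varepsilon=(P+\varepsilon I)^{-1}Pw_0$. The inner-level inflates the weights, so the outer-level shrinks them. This removes variance at first order and adds squared bias only at second order.

With several tasks, the penalty also rotates each task's noise, possibly into a direction in which $F$ is flat. For query noise alone, this effect has size $\alpha L/\eta$ relative to the shrinkage. However, support noise has the same law and passes through $\alpha H$, and shrinking it outweighs that damage. What remains has size $(\alpha L)^2/\eta$. Noise from redrawing task optima has no such companion, which is why the two thresholds differ.

## 5. Theoretical Analysis

We consider *additive noise*. A sample from task $i$ is $z=(i,x)$, and

$$\ell(w,z)=f_i(w)-\langle x,w\rangle,$$

where $x$ is bounded and centered, with covariance $\Sigma_i$. Exponential-family log-losses in the natural parameter have this additive form, as does fixed-design least squares. All proofs are in the Appendix.

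### 5.1. Small Step Size

**Assumption 1.** *Each $f_i$ is $C^4$ on $\mathbb R^d$, with $\mu I\preceq\nabla^2f_i\preceq LI$ and with third and fourth derivatives of operator norm at most $\rho$. Moreover $\|\nabla f_i(0)\|\le G$, $\|x\|\le G$, some $\Sigma_i\ne0$, and $\mathcal W=\{\|w\|\le3G/\mu\}$.*

**Theorem 1** (sign rule)**.** *There is $\alpha_0=\alpha_0(\mu,L,\rho,G)>0$ such that, under Assumption 1, for all $\alpha\le\alpha_0$ and all $d,m,n,K$,*

$$J\ \ge\ \mathcal E(0)\ >\ 0 .$$

The tasks need not be similar, and no large-sample limit is taken.

### 5.2. Critical Step Size

**Assumption 2.** *$f_i(w)=\frac12(w-\theta_i)^\top H_i(w-\theta_i)$ with fixed $\mu I\preceq H_i\preceq LI$, where $0<\mu<L$, $0<\alpha L<1$ and $\mathcal W=\mathbb R^d$. The optima $\theta_i$ are bounded random vectors with covariances $\Omega_i$, independent of each other and of the noise. Some $\Sigma_i$ or $\Omega_i$ is nonzero.*

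Since $F=\mathbb E\hat F_0$, the optima are in general *redrawn* at test time. We call an instance *recurring* if all $\Omega_i=0$, which is the setting of [14]. We call it *aligned* if $\Sigma_i$ and $\Omega_i$ commute with $H_i$ for each $i$. An aligned example is fixed-design regression with homoscedastic labels and isotropic task variation. Hessians of different tasks are never assumed to commute.

**Theorem 2** (critical step size)**.** *Under Assumption 2, the following hold for all $n$ and $K$.*

1. *Every aligned instance has $J>0$ if $\alpha<1/(2L-\mu)$. If $\alpha>1/(2L-\mu)$ and $m$ is large enough, some aligned recurring instance has $J<0$.*
2. *Every recurring instance has $J>0$ if $(\alpha L)^2<4\eta(1-10\alpha L)$.*
3. *Every instance has $J>0$ if $\alpha L<2\eta(1-5\alpha L)$.*
4. *For each $\gamma>0$ there is $\eta_0>0$ with the following property. Let $\eta\le\eta_0$ and $\alpha L\le\frac12$. If $\alpha L\ge(2+\gamma)\sqrt\eta$, some recurring instance has $J<0$. If $\alpha L\ge(2+\gamma)\eta$, some instance has $J<0$. In both cases $d\le4$ suffices.*

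Parts 2–4 give the last two rows of the table. Notably, the guaranteed range of step sizes *shrinks* as tasks are added.

### 5.3. Large Step Size

The sign of $J$ is local information. The next result covers all inverted coefficients at once.

**Theorem 3** (reversal)**.** *Let $128\sqrt\eta\le\alpha L\le\frac12$. For all $n$ and $K$, there is a recurring instance with $d=4$ and $J<0$ such that*

$$\mathcal E(\varepsilon)>\mathcal E(0)\quad\text{for every }\varepsilon>0,\qquad \mathcal E(-e)\le65e^2\,\mathcal E(0)\quad\text{for }e=\frac{16\sqrt\eta}{\alpha L}.$$

For fixed $\alpha L$, ordinary regularization therefore wins by a factor of order at least $1/\eta$. The last step of the proof also turns any quadratic instance with $J<0$ into one on which every $\varepsilon>0$ hurts. Hence the thresholds of Theorem 2 are also the thresholds for the existence of *any* helpful inverted coefficient on every instance.

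For $\alpha L<\frac12$, the instances of Theorem 3 satisfy the hypotheses of [14] with Hessian Lipschitz constant $0$, and the coefficient $\delta=e/\alpha$ lies in the range allowed there. Here the gradient bound is read on a large ball, as in [7], and the task laws are made non-atomic by appending an unused uniform variable to $z$. Theorem 3 does not contradict the upper bounds of [14]. It shows that they can rank the two signs incorrectly.

## 6. Examples

**Reversal at moderate conditioning.** Take $L=1$, $\mu=0.01$ and $\alpha=\frac12$, with recurring tasks. Let $H_1=\operatorname{diag}(1,0.01)$ and $\Sigma_1=xx^\top$, where $x=(4,-1)$. Let all other tasks be noiseless, with curvature $0.01$ along $(1,1)$ and $0.5$ along $(1,-1)$. By Lemma 1 below, $m^2nJ$ converges as $m\to\infty$. The two directions contribute about $-49.5$ and $17.1$ to the limit, so the rule is reversed.

**Other regularizers and other noise.** It is suggested in [14] that the L2 analysis may extend to other regularizers. A penalty $R(w)$ gives the inner step $w+\varepsilon\nabla R(w)-\alpha\nabla\hat{\mathcal L}(w,\mathcal D)$. We define $J$ as before, with $\mathcal W$ a large ball. Both structural hypotheses of Theorem 1 turn out to be needed.

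**Proposition 1.**

1. *Let $d\ge2$ and let $R\in C^3(\mathbb R^d)$ be neither affine nor of the form $c\|w-u\|^2+c'$ with $c>0$. For each $n,K$, there is a single quadratic task with additive noise on which $J<0$ for all small $\alpha$.*
2. *Let $R=\frac12\|w\|^2$ and $d=1$. Let every task have loss $\ell(w,a)=\frac a2(w+3)^2-w$, with $a$ uniform on $[1,2]$. For each $m,n,K$, we have $J<0$ for all small $\alpha$.*

## 7. Conclusion

Under additive noise, the sign rule of [14] is a true finite-sample property of the test error when the inner step is small. For quadratic tasks it has a sharp threshold, beyond which ordinary regularization can be arbitrarily better. Our analysis covers one inner step and data-independent penalties, so it does not address the entropy penalty of [14]. We have not determined the best $\alpha_0$ for non-quadratic tasks.

# Supplementary Material

## A. Theoretical Analysis

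### A.1. Lemmas

This section works under Assumption 2. Dividing the loss by $L$ and multiplying $\alpha$ by $L$, we take $L=1$ here and in the proofs of Theorems 2 and 3. Put

$$Q_i=\alpha H_i,\quad P_i=I-Q_i,\quad A_\varepsilon=\operatorname{avg}\,(P_i+\varepsilon I)^2H_i,\quad A=A_0,\quad B=A^{-1},\quad N=\operatorname{avg}P_iH_i .$$

Write $\|v\|_A^2=v^\top Av$ and, for vectors, $|v|^2=v^\top Bv$. Since $A\preceq I$, we have $\|v\|\le|v|$.

**Lemma 1** (exact gain)**.** *Let $\xi_i$ and $\zeta_i$ be the means of the query noise and the support noise of task $i$. Let $h_i=H_iP_i\theta_i+\xi_i-Q_i\zeta_i$ and $\tilde h_i=h_i-\mathbb Eh_i$. Then*

$$\mathcal E(\varepsilon)=\frac12\|\mathbb Ew_\varepsilon-w^*\|_A^2+\frac1{2m^2}\sum_i\mathbb E\big\|A_\varepsilon^{-1}(P_i+\varepsilon I)\tilde h_i\big\|_A^2,\tag{2}$$

$$J=\frac1{m^2}\sum_i\mathbb E\,\psi_i(\tilde h_i),\qquad \psi_i(x):=2(P_ix)^\top BNB(P_ix)-(P_ix)^\top Bx .\tag{3}$$

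*Moreover, with $\varphi_i(x):=2|P_ix|^2-(P_ix)^\top Bx$,*

$$\varphi_i(x)+\frac{2\alpha\mu}{1-\alpha\mu}|P_ix|^2\ \le\ \psi_i(x)\ \le\ \varphi_i(x)+\frac{2\alpha}{1-\alpha}|P_ix|^2.\tag{4}$$

*Proof.* Direct differentiation gives $\nabla\hat F_\varepsilon(w)=A_\varepsilon w-\operatorname{avg}(P_i+\varepsilon I)h_i$. Hence $w_\varepsilon=A_\varepsilon^{-1}\operatorname{avg}(P_i+\varepsilon I)h_i$, $w^*=\mathbb Ew_0$, and $F(w)-F(w^*)=\frac12\|w-w^*\|_A^2$. Independence of the $h_i$ gives (2).

The first term of (2) is $O(\varepsilon^2)$. The derivative of $A_\varepsilon^{-1}(P_i+\varepsilon I)x$ at $0$ is $Bx-2BNBP_ix$, which gives (3). Finally, $A/(1-\alpha\mu)\preceq N\preceq A/(1-\alpha)$ holds term by term, which gives (4). □

The covariance of $h_i$ is

$$\Gamma_i=\tfrac1n(\Sigma_i+Q_i\Sigma_iQ_i)+H_iP_i\Omega_iP_iH_i .\tag{5}$$

So each rank-one component $xx^\top$ of $\Sigma_i$ contributes $(\psi_i(x)+\psi_i(Q_ix))/(m^2n)$ to $J$.

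**Lemma 2** (cancellation)**.** *Fix a task and drop its index. Let $X=x-\frac32Qx$, $Y=Qx-2Q^2x$ and $Z=Q^2x$. Then*

$$\varphi(x)=|X|^2-\tfrac14|Qx|^2,\qquad \varphi(x)+\varphi(Qx)=|X|^2+\tfrac34|Y|^2-|Z|^2 .$$

*Proof.* Expand $\varphi(x)=|x|^2-3x^\top BQx+2|Qx|^2$ and complete the squares. □

Define $s(t)=\sqrt{\mu+(1-\mu)t/m}$ on $[0,1]$, and put $s_0=s(0)$, $s_1=s(1)$. By (1), $\eta=s_0+s_1$. Set $\eta_1=\eta$ and $\eta_2=4\eta$.

**Lemma 3** (weighted Chebyshev problem)**.** *For $k=1,2$ there is a monic polynomial $p_k$ of degree $k$, with all roots in $[0,1]$, such that $|p_k|\le s/\eta_k$ on $[0,1]$. There are also distinct nodes $t_0,\dots,t_k\in[0,1]$ with*

$$\sum_j\frac{s(t_j)}{\prod_{l\ne j}|t_j-t_l|}=\eta_k .\tag{6}$$

*Proof.* By concavity, $\lambda(t):=(1-t)s_0+ts_1\le s(t)$.

For $k=1$, take the nodes $0,1$ and $p_1(t)=(ts_1-(1-t)s_0)/\eta$.

For $k=2$ and $0<t<1$, write $s=s(t)$. Substituting $t=(s^2-s_0^2)/(s_1^2-s_0^2)$ gives

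$$\frac{s+\lambda(t)}{t(1-t)}=\frac{s_0+s}{t}+\frac{s_1+s}{1-t}=\eta(s_1-s_0)\Big(\frac1{s-s_0}+\frac1{s_1-s}\Big)\ge4\eta .\tag{7}$$

Equality holds at the point $t_*$ where $s=\eta/2$. The left side of (7) is the sum in (6) for the nodes $0,t,1$, so we take the nodes $0,t_*,1$.

Let $p_2(t)=\lambda(t)/(4\eta)-t(1-t)$. Then $p_2\le s/(4\eta)$ because $\lambda\le s$, and $p_2\ge-s/(4\eta)$ by (7). Since $p_2(0),p_2(1)>0>p_2(t_*)$, both roots lie in $[0,1]$. □

**Lemma 4** (extremal tasks)**.** *Let $m\ge2$ and $k\in\{1,2\}$. With the nodes of Lemma 3, let $H_1=\operatorname{diag}(\mu+(1-\mu)t_j)$ and $Q=\alpha H_1=\operatorname{diag}(q_j)$. Let $\Lambda$ be a linear functional on polynomials in $q$ of degree at most $k$, such that*

$$0<\Lambda\Big(\prod_{l\ne j}(q-q_l)\Big)\le1\quad\text{for each }j.$$

*Then there are a unit vector $x$ and Hessians $H_2=\dots=H_m$ with spectrum in $[\mu,1]$ such that, for every polynomial $\pi$ of degree at most $k$,*

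$$|\pi(Q)x|\ge M_k|\Lambda(\pi)|,\qquad\text{and}\qquad |\pi(Q)x|\le\nu\|\pi(Q)x\|\ \text{ if }\Lambda(\pi)=0 .$$

*Here $M_k=\alpha^k(1-\mu)^k/\eta_k$ and $\nu=(1-\alpha)^{-1}(1-1/m)^{-1/2}$.*

*Proof.* Let $c_j\ne0$ be the value of $\Lambda$ on the $j$-th Lagrange polynomial for the nodes $q_0,\dots,q_k$. By (6), $\Xi:=\sum_j|c_j|s(t_j)\le1/M_k$. Set

$$x_j=\sqrt{|c_j|s(t_j)/\Xi},\qquad y_j=c_j/x_j .$$

Then $\|x\|=1$ and $y^\top\pi(Q)x=\sum_jc_j\pi(q_j)=\Lambda(\pi)$.

Let $H_2$ have eigenvalue $\mu$ on $y$ and eigenvalue $1$ on $y^\perp$. Since $A\preceq\operatorname{avg}H_i$,

$$y^\top Ay\le\sum_js(t_j)^2y_j^2=\Xi^2 .$$

Cauchy–Schwarz gives $|\Lambda(\pi)|\le\Xi\,|\pi(Q)x|$, which proves the first claim. If $\Lambda(\pi)=0$, then $\pi(Q)x\in y^\perp$, and the second claim follows from $B\preceq(1-1/m)^{-1}(P_2^2H_2)^{-1}$. □

### A.2. Main Results

#### A.2.1. Proof of Theorem 1

Positive constants $c,C$ depend only on $\mu,L,\rho,G$. Let $\xi_i$ be the mean query noise of task $i$, and $\zeta_{\mathcal D}$ the mean noise of the batch $\mathcal D$. Put

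$$P_i(w)=I-\alpha\nabla^2f_i(w),\qquad U=(1+\varepsilon)w-\alpha\nabla f_i(w)+\alpha\zeta_{\mathcal D},\qquad r=\nabla f_i(U)-\xi_i .$$

Then $\nabla\hat F_\varepsilon=\operatorname{avg}(P_i+\varepsilon I)r$. All estimates will be in terms of

$$v:=\frac1{m^2n}\sum_i\operatorname{tr}\Sigma_i>0 .$$

At $\alpha=\varepsilon=0$, the Hessian of $\hat F_\varepsilon$ lies between $\mu I$ and $LI$, and its outward derivative on $\partial\mathcal W$ is at least $G$. For small $\alpha$ and $|\varepsilon|$, its gradient and Hessian on $\mathcal W$ change by at most $C(\alpha+|\varepsilon|)$. We may thus assume that $\hat F_\varepsilon$ and $F$ are $\frac\mu2$-strongly convex and $2L$-smooth on $\mathcal W$, with interior minimizers, and that $\alpha L\le\frac12$.

*Step 1: the penalty acts almost as a dilation.* Evaluate everything at $\varepsilon=0$ and $w=w_0$. The Hessian of $\hat F_0$ is

$$\hat A=\operatorname{avg}\big[P_i\nabla^2f_i(U)P_i-\alpha\nabla^3f_i(w_0)[r]\big].$$

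Stationarity gives $\operatorname{avg}r=\alpha\operatorname{avg}\nabla^2f_i(w_0)r$. By the implicit function theorem,

$$-\partial_\varepsilon w_\varepsilon\big|_{0}=\hat A^{-1}\operatorname{avg}\big[r+P_i\nabla^2f_i(U)w_0\big]=w_0+\alpha\chi,$$

where

$$\chi:=\hat A^{-1}\operatorname{avg}\big[\nabla^2f_i(w_0)r+P_i\nabla^2f_i(U)\nabla^2f_i(w_0)w_0+\nabla^3f_i(w_0)[r,w_0]\big].$$

We have $\|\chi\|\le C$, and $\partial_\varepsilon w_\varepsilon$ is uniformly bounded near $\varepsilon=0$. Hence $J=\mathbb E\langle\nabla F(w_0),w_0+\alpha\chi\rangle$, that is,

$$J=\mathbb E\langle\nabla F(w_0),w_0-w^*\rangle+\langle\mathbb E\nabla F(w_0),w^*+\alpha\mathbb E\chi\rangle+\alpha\,\mathbb E\langle\nabla F(w_0),\chi-\mathbb E\chi\rangle.\tag{8}$$

*Step 2: variances.* Replace one sample $x$ by $x'$. A query sample moves $\xi_i$ by $\|x-x'\|/n$. A support sample moves $\zeta_{\mathcal D}$ by $\|x-x'\|/K$ for a fraction $K/n$ of that task's batches. So at fixed $w$, the averages defining $\nabla\hat F_0$, $\hat A$ and $\chi$ move by at most $C\|x-x'\|/(mn)$.

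By strong convexity, the same bound holds for $w_0$. The averages are bounded and $C$-Lipschitz in $w$, so it also holds for $\chi$.

The Efron–Stein inequality states that $\mathbb E\|\Phi-\mathbb E\Phi\|^2\le\frac12\sum_j\mathbb E\|\Phi-\Phi^{(j)}\|^2$, where $\Phi$ is a function of independent inputs and $\Phi^{(j)}$ has its $j$-th input resampled. Since $\mathbb E\nabla\hat F_0(w^*)=0$, it gives

$$\mathbb E\|\chi-\mathbb E\chi\|^2\le Cv,\qquad \mathbb E\|\nabla\hat F_0(w^*)\|^2\le Cv .$$

Also, $\nabla\hat F_0(w^*)$ equals a function of the support sets minus the independent centered vector $\operatorname{avg}P_i(w^*)\xi_i$. Its second moment is therefore at least $v/4$. Strong convexity and smoothness now give

$$cv\le\mathbb E\|w_0-w^*\|^2\le Cv .\tag{9}$$

*Step 3: the mean gradient is $O(\alpha v)$.* Define

$$\phi_i(w;x_0,\dots,x_K)=P_i(w)\Big[\nabla f_i\Big(w-\alpha\nabla f_i(w)+\frac\alpha K\sum_{k=1}^Kx_k\Big)-x_0\Big].$$

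Let $x_0$ be the first query sample of task $i$, let $x_1,\dots,x_K$ be its first $K$ support samples, and let primes denote fresh copies. Since $\nabla\hat F_0(w_0)=0$, symmetry within each sample set gives

$$\mathbb E\nabla F(w_0)=\frac1m\sum_i\mathbb E\big[\phi_i(w_0;x_0',\dots,x_K')-\phi_i(w_0;x_0,\dots,x_K)\big].$$

Replace the arguments one at a time to write the bracket as $\sum_{k=0}^K\Delta_k(w_0)$. Exchanging $x_k$ and $x_k'$ preserves the joint law and changes the sign of the function $\Delta_k$. It also turns $w_0$ into the solution $w_0^{(k)}$ for the modified sample. Thus

$$\mathbb E\Delta_k(w_0)=\tfrac12\mathbb E\big[\Delta_k(w_0)-\Delta_k(w_0^{(k)})\big].$$

The function $\Delta_0(w)=P_i(w)(x_0-x_0')$ is $\alpha\rho\|x_0-x_0'\|$-Lipschitz. For $k\ge1$, $\Delta_k$ is $C\alpha\|x_k-x_k'\|/K$-Lipschitz. By Step 2, $\|w_0-w_0^{(k)}\|\le C\|x_k-x_k'\|/(mn)$. Summing over $k$ and averaging over $i$ gives $\|\mathbb E\nabla F(w_0)\|\le C\alpha v$.

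*Step 4: conclusion.* By strong convexity and (9), $\mathcal E(0)>0$ and the first term of (8) is at least $\mathcal E(0)+cv$. The second term is at most $C\alpha v$ in absolute value by Step 3. So is the third, by Step 2 and Cauchy–Schwarz. Hence $J\ge\mathcal E(0)+(c-C\alpha)v$. □

#### A.2.2. Proof of Theorem 2

*Part 1.* In an aligned instance, $\Gamma_i$ commutes with $H_i$. It is therefore a sum of terms $xx^\top$ with $P_ix=px$ and $p\ge1-\alpha$. By (4),

$$\psi_i(x)\ge p\Big(\frac{2p}{1-\alpha\mu}-1\Big)|x|^2,$$

which is positive for $x\ne0$ when $\alpha(2-\mu)<1$.

Conversely, take $d=1$, $H_1=1$ and $H_2=\dots=H_m=\mu$, with noise only in task 1. By (3), $J$ has the sign of $2(1-\alpha)N/A-1$. As $m\to\infty$, $N/A\to1/(1-\alpha\mu)$. So $J<0$ for large $m$ when $\alpha(2-\mu)>1$.

*A bound for Parts 2 and 3.* Fix a task, drop its index, and write $H=\mu I+(1-\mu)T$ with $0\preceq T\preceq I$. The other Hessians are at least $\mu I$, so $A\succeq(1-\alpha)^2s(T)^2$. Lemma 3 gives $|p_k(T)x|\le\|x\|/((1-\alpha)\eta_k)$. Passing from $T$ to $Q$, we obtain for each $k$ numbers $r_1,\dots,r_k\in[0,\alpha]$ with

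$$\Big|\prod_{j=1}^k(Q-r_jI)x\Big|\le\frac{\alpha^k\|x\|}{(1-\alpha)\eta_k}\le\frac{\alpha^k\,|X|}{(1-\alpha)(1-\frac32\alpha)\eta_k}.\tag{10}$$

The last step uses $|X|\ge\|X\|\ge(1-\frac32\alpha)\|x\|$. The hypotheses of Parts 2 and 3 force $\alpha<\frac1{10}$ and $\alpha<\frac15$ respectively, so the denominators are positive.

*Part 2.* Suppose $\varphi(x)+\varphi(Qx)\le0$ for some $x\ne0$. By Lemma 2, $|X|^2+\frac34|Y|^2\le|Z|^2$. Since $Qx=Y+2Z$ and $x=X+\frac32Y+3Z$, it follows that

$$|X|\le|Z|,\qquad|Qx|\le3.2|Z|,\qquad|x|\le5|Z| .$$

Write $Z=(Q-r_1I)(Q-r_2I)x+(r_1+r_2)Qx-r_1r_2x$. Applying (10) and dividing by $|Z|>0$ gives

$$1\le\frac{\alpha^2}{4\eta(1-\alpha)(1-\frac32\alpha)}+6.4\alpha+5\alpha^2 .$$

Since $\alpha<\frac1{10}$, this implies

$$\alpha^2\ge4\eta(1-\alpha)(1-\tfrac32\alpha)(1-7\alpha)\ge4\eta(1-10\alpha),$$

contrary to the hypothesis. So $\varphi(x)+\varphi(Qx)>0$ for every task and every $x\ne0$. By (3)–(5), $J>0$.

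*Part 3.* Suppose $\varphi(x)\le0$ for some $x\ne0$. By Lemma 2, $|X|\le\frac12|Qx|$, and so $|x|\le2|Qx|$. Write $Qx=(Q-r_1I)x+r_1x$. Applying (10) and dividing by $|Qx|$ gives

$$1\le\frac{\alpha}{2\eta(1-\alpha)(1-\frac32\alpha)}+2\alpha .$$

This implies $\alpha\ge2\eta(1-5\alpha)$, contrary to the hypothesis. So every $\psi_i$ is positive definite, and $J>0$.

*Part 4.* If $\alpha\ge128\sqrt\eta$, both claims follow from Theorem 3, which is proved independently below. Assume $\alpha<128\sqrt\eta$. Since also $\mu,1/m\le\eta^2$, we have $\alpha,\mu=o(1)$ and $\nu=1+o(1)$, uniformly as $\eta\to0$.

For the recurring claim, use Lemma 4 with $k=2$ and

$$\Lambda(1)=3,\qquad\Lambda(q)=2,\qquad\Lambda(q^2)=1 .$$

This is allowed because $\Lambda((q-a)(q-b))=1-2(a+b)+3ab\in(0,1]$ for $a,b\in(0,\frac14)$. The functional vanishes on $1-\frac32q$ and on $q-2q^2$. So for task 1,

$$|X|\le\nu,\qquad|Y|\le\nu\alpha,\qquad|Z|\ge M_2 .$$

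Since $P_1x=X+\frac12Y+Z$ and $P_1Qx=Y+Z$, inequality (4) and Lemma 2 give, for an absolute constant $C$,

$$\psi_1(x)+\psi_1(Qx)\le(1+C\alpha)(|X|^2+|Y|^2)-(1-C\alpha)|Z|^2\le1+o(1)-(1-o(1))\Big(\frac{\alpha^2}{4\eta}\Big)^2 .$$

This is negative if $\alpha\ge(2+\gamma)\sqrt\eta$ and $\eta$ is small. Taking $\Sigma_1=xx^\top$ and no other randomness gives $J<0$.

For the second claim, use Lemma 4 with $k=1$, $\Lambda(1)=\frac32$ and $\Lambda(q)=1$. Here $\Lambda(q-a)=1-\frac32a\in(0,1]$, and we obtain $|X|\le\nu$ and $|Qx|\ge M_1$. Since $P_1x=X+\frac12Qx$, the same argument gives

$$\psi_1(x)\le1+o(1)-(1-o(1))\Big(\frac\alpha{2\eta}\Big)^2 .$$

This is negative if $\alpha\ge(2+\gamma)\eta$ and $\eta$ is small. Take $\Omega_1=uu^\top$ with $u=(H_1P_1)^{-1}x$, and no other randomness. Then $\Gamma_1=xx^\top$ and $J<0$. □

#### A.2.3. Proof of Theorem 3

The hypothesis gives $e\le\frac18$, $\mu\le\frac12$ and $m\ge2$. Use Lemma 4 with $k=2$ and $\Lambda(\pi)=\pi(1-e)$. This is allowed because $0<1-e-q_j<1$. We have

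$$M_2\ge\frac{\alpha^2}{16\eta}=\frac{16}{e^2},\qquad\nu^2\le8 .$$

Set all $\theta_i=0$ and $\Sigma_1=xx^\top$, with no other noise. Let $\mathcal E_3$ be the test error of this three-dimensional instance, and define

$$g(\varepsilon)=\big(|(P_1+\varepsilon I)x|^2+|(P_1+\varepsilon I)Qx|^2\big)^{1/2}.$$

The function $g$ is convex, being a norm of an affine function.

The polynomials $1-e-q$ and $(1-e-q)q$ vanish at $1-e$, so $g(-e)\le\sqrt2\,\nu\le4$. Since $\Lambda(1-q)=e$, we also have $g(0)\ge eM_2\ge16/e$. Therefore $g(-e)\le\frac e4g(0)$. By convexity, for $\varepsilon>0$,

$$g(\varepsilon)\ge g(0)+\frac\varepsilon e\big(g(0)-g(-e)\big)\ge(1+6\varepsilon)g(0).$$

Because $P_i\succeq\frac12I$, we have $A_\varepsilon\preceq(1+2\varepsilon)^2A$ for $\varepsilon\ge0$, and $A_{-e}\succeq\frac9{16}A$. For any vector $u$, the ratio $\|A_\varepsilon^{-1}u\|_A/|u|$ lies between the extreme eigenvalues of $A^{1/2}A_\varepsilon^{-1}A^{1/2}$. The bias term in (2) vanishes and $\mathcal E_3(0)=g(0)^2/(2m^2n)$. Hence

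$$\mathcal E_3(\varepsilon)\ge\frac{(1+6\varepsilon)^2}{(1+2\varepsilon)^4}\,\mathcal E_3(0)\quad(\varepsilon\ge0),\qquad \mathcal E_3(-e)\le\Big(\frac{16}9\Big)^2\frac{e^2}{16}\,\mathcal E_3(0)\le e^2\mathcal E_3(0).$$

The first inequality gives $\mathcal E_3'(0)\ge4\mathcal E_3(0)>0$, and $\mathcal E_3(\varepsilon)>\mathcal E_3(0)$ for $0<\varepsilon<\frac12$.

Finally, append a fourth, decoupled and noiseless coordinate in which every task has curvature $1$ and optimum $\theta$. With $p=1-\alpha$, this coordinate of $w_\varepsilon$ equals $p\theta/(p+\varepsilon)$. The test error becomes

$$\mathcal E(\varepsilon)=\mathcal E_3(\varepsilon)+\frac{p^2\theta^2}2\Big(\frac{\varepsilon}{p+\varepsilon}\Big)^2 .$$

The new term changes neither the value nor the derivative at $0$. Choose $\theta$ so that $p^2\theta^2/2=9\mathcal E_3(0)$. For $\varepsilon\ge\frac12$, the new term alone exceeds $\mathcal E(0)$. At $\varepsilon=-e$ it is at most $64e^2\mathcal E(0)$, since $p-e\ge\frac38$. □

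### A.3. Further Analysis

**Proof of Proposition 1.**

*Part 1.* Suppose that $\nabla^2R(\theta)u$ is a nonnegative multiple of $u$ for all $\theta$ and $u$. Then $\nabla^2R(\theta)=c(\theta)I$ with $c\ge0$. Each $\partial_jR$ depends only on the $j$-th coordinate, and so does $c=\partial_j^2R$. As $d\ge2$, $c$ is constant, which the hypothesis excludes.

So there are $\theta$ and $u$ such that $b=\nabla^2R(\theta)u$ is not a nonnegative multiple of $u$. Put

$$x=\frac u{\|u\|}-\frac b{\|b\|},\qquad H=\frac{xx^\top}{x^\top u}+I-\frac{uu^\top}{\|u\|^2}.$$

Then $x^\top u>0>x^\top b$, $H\succ0$ and $Hu=x$.

Take one task with Hessian $H$, optimum $\theta$ and noise $\sigma\tau x$, where $\tau$ is uniform on $[-1,1]$. Let $P=I-\alpha H$. Up to a constant, the training objective is

$$\tfrac12\|Pw+\varepsilon\nabla R(w)-Pw_0\|_H^2 .$$

Thus $\partial_\varepsilon w_\varepsilon|_0=-P^{-1}\nabla R(w_0)$, and $J=\mathbb E\langle PH(w_0-\theta),\nabla R(w_0)\rangle$. This expression is continuous in $\alpha$.

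At $\alpha=0$ we have $w_0=\theta+\sigma\bar\tau u$, where $\bar\tau$ is the query mean of $\tau$. A Taylor expansion gives

$$J=\frac{\sigma^2}{3n}\,x^\top b+O(\sigma^3).$$

Fix $\sigma$ small enough that this is negative. Then $J<0$ for all small $\alpha$.

*Part 2.* The objective is quadratic in $w$, with coefficients polynomial in $\alpha$, $\varepsilon$ and the bounded data. Its curvature is bounded away from zero near $\alpha=\varepsilon=0$. So $J$ is continuous at $\alpha=0$, and it suffices to consider that value.

Let $\bar a\in[1,2]$ be the mean of all query samples. Then $w_\varepsilon=w_0/(1+\varepsilon)$, $w_0=1/\bar a-3$ and $w^*=-\frac73$. Put $u=w_0-w^*=1/\bar a-\frac23$. Since $\mathbb E\bar a=\frac32$, expanding the square shows that $\mathbb Eu=\mathbb E[\bar au^2]$. Therefore

$$J=\tfrac32\,\mathbb E\big[u\big(u-\tfrac73\big)\big]=\tfrac32\,\mathbb E\big[u^2\big(1-\tfrac73\bar a\big)\big]<0 .\qquad\square$$
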